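# How Storage Compensates for Inexact Gradients in Conjugate Direction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex quadratic in $n$ variables, with condition number at most $\kappa$, by methods that store $m$ vectors and work with their linear combinations and inner products. Gradient differences carry worst-case errors of relative size $\delta$. For Hessians whose distinct eigenvalues have logarithms at least $1/n$ apart, we prove that the optimal number of evaluations is $\kappa^{\gamma+o(1)}$, where
$$\gamma\tan(\pi\gamma)=\pi n/[m\log\kappa\,\log(1/\delta)],\qquad 0<\gamma<1/2.$$
This holds as $m$, $n/m$, and $\log(1/\delta)/\log\kappa$ tend to infinity, with $n\log(1/\delta)=\kappa^{o(1)}$. The exponent is attained by Nazareth's three-term recurrence, applied to a low-rank modification of the Hessian that the algorithm constructs. If a random diagonal scaling is also allowed, the upper bound needs no separation of the eigenvalues.

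**Key Words.** Conjugate directions, variable storage, inexact gradients, quadratic termination, optimal methods, Green's functions.

## 1. Introduction

With exact gradients, quadratic termination needs very little storage. Consider
$$\psi(x)=b^Tx+\tfrac12x^TAx,\qquad x^*=-A^{-1}b,$$
where $A$ is symmetric, of order $n$, with eigenvalues in $[1/\kappa,1]$. The conjugate-gradient method (Ref. 1) finds $x^*$ in $n$ steps with a few vectors. Nazareth (Ref. 2) showed that exact line searches are not needed for this. If $y_j$ is the change of gradient along $d_j$, the recurrence
$$d_{j+1}=-y_j+\frac{y_{j-1}^Ty_j}{y_{j-1}^Td_{j-1}}\,d_{j-1}+\frac{y_j^Ty_j}{y_j^Td_j}\,d_j \tag{1}$$
gives conjugate directions for any step lengths, and one accumulated vector does the work of $n$ stored directions. He left the numerical properties of the method for further study. Methods with an adjustable amount of storage followed (Refs. 3–4).

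In this paper, we determine what additional storage is worth when the $y_j$ are inexact. The setting is as follows.

(a) An *evaluation* at a vector $s$ returns $y=As+e$, where $e$ is arbitrary subject to $\|e\|\le\delta\|s\|$.

(b) An *$m$-vector method* has $m$ vector registers. At the start, one holds $b$ and the others hold independent standard Gaussian vectors. The method may form inner products of registers. It may overwrite a register by a linear combination of registers, or by the result of an evaluation at a register. Arithmetic is exact, and scalar storage and computation are unrestricted. The parameters of the problem class are known.

(c) The method *succeeds* on $\psi$ if, with probability at least $1/2$ over its random choices, it ends with a register $x$ satisfying
$$\|x-x^*\|_A\le\|x^*\|_A/\kappa$$
for every permitted sequence of errors. Here, $\|x\|_A^2=x^TAx$.

We call $A$ *$\theta$-separated* if the logarithms of its distinct eigenvalues differ by at least $\theta$. Multiplicities are unrestricted. Put
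$$L=\log\kappa,\qquad B=\log(1/\delta),$$
and define the increasing function $\gamma(\rho)\in(0,1/2)$ by
$$\gamma\tan(\pi\gamma)=\pi\rho. \tag{2}$$

Our main result, Theorem 4.3, is that the optimal number of evaluations on $(1/n)$-separated matrices is
$$\kappa^{\gamma(n/(mLB))+o(1)},$$
in the limit stated in the abstract. Thus, storage and precision enter the exponent only through the product $mB$. Doubling the number of vectors is worth as much as doubling the number of correct digits. The exponent passes continuously from $0$, as for quadratic termination, to the Chebyshev value $1/2$.

The closest earlier work concerns particular algorithms. Greenbaum (Ref. 5) bounded the error of perturbed conjugate gradients by polynomials that are small on short intervals about the eigenvalues. Chen (Ref. 6), building on Paige (Ref. 7), gave a simple construction of her backward model, which we use. Musco, Musco, and Sidford (Ref. 8) showed that such polynomials can require degree $\Omega(\kappa^{1/5})$ with only $O(LB)$ eigenvalues, and asked whether the algorithms themselves are limited in this way. We find the exact exponent for the polynomial problem as $B/L\to\infty$. We also show that, under worst-case errors, it limits every $m$-vector method.

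Sinha (Ref. 9) gives a precision sufficient for conjugate gradients to follow the exact iteration. An exchange of block size for word length occurs in the block Krylov solver of Peng and Vempala (Ref. 10). Lower bounds for exact products with unlimited storage, such as those of Ref. 11, cannot exceed $n$. The memory lower bounds of Ref. 12 concern Lipschitz convex functions.

Section 2 analyzes (1) and solves the polynomial problem. Section 3 describes the algorithm that uses the additional vectors, and Section 4 proves that it is optimal. Throughout, $\kappa$ exceeds a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute.

## 2. Basic Relations

We use (1) as follows. Start with $x_1=0$, $g_1=b$, $d_1=-b$, and omit the term in $d_0$. At step $j$, obtain $y_j$ by an evaluation at $d_j$, and put
$$\ell_j=-\omega_j\,g_j^Td_j/y_j^Td_j,\qquad x_{j+1}=x_j+\ell_jd_j,\qquad g_{j+1}=g_j+\ell_jy_j. \tag{3}$$
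The factors $\omega_j$ represent inexact line searches, and are arbitrary subject to $|\omega_j-1|\le P<1$. If a direction vanishes, the iterate is left unchanged from then on. Six registers suffice.

The construction in the first lemma is that of Refs. 6–7. We include a proof because we also need (5), which rests on a familiar identity for successive projections (Ref. 13).

**Lemma 2.1.** Let $q_1,\dots,q_{k+1}$ be unit vectors, let $q_0=0$, and suppose that, for $1\le j\le k$,
$$\|Aq_j-\beta_jq_{j-1}-\alpha_jq_j-\beta_{j+1}q_{j+1}\|\le\eta,\qquad|\beta_{j+1}q_j^Tq_{j+1}|\le\eta. \tag{4}$$
Let $\mathbf A=\operatorname{diag}(A,\dots,A)$, with $k+1$ blocks. There are orthonormal vectors $w_1,\dots,w_{k+1}$, with $w_1=(q_1,0,\dots,0)$, and a symmetric matrix $\hat A$, with $\|\hat A-\mathbf A\|=O(k^3\eta)$, such that
$$\hat Aw_j=\beta_jw_{j-1}+\alpha_jw_j+\beta_{j+1}w_{j+1},\qquad 1\le j\le k,$$
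where $w_0=0$. Moreover, for every $z$,
$$\|(I-q_kq_k^T)\cdots(I-q_1q_1^T)z\|=\operatorname{dist}\big((z,0,\dots,0),\ \operatorname{span}\{w_1,\dots,w_k\}\big). \tag{5}$$

**Proof.** Let $Q=(q_1,\dots,q_{k+1})$, and write $Q^TQ=I+U+U^T$, with $U$ strictly upper triangular. Put
$$R=(I+U)^{-1},\qquad S=I-R,\qquad V=QR.$$
Then $V^TV=I-S^TS$, so that $\|V\|\le1$, $\|S\|\le1$, and $\|R\|\le2$. Since $S^{k+1}=0$, the matrix $W$ obtained by stacking $V,VS,\dots,VS^k$ has orthonormal columns $w_j$. The first is $(q_1,0,\dots,0)$.

Let $T$ be the symmetric tridiagonal matrix of the coefficients in (4), with $\alpha_{k+1}=0$. Write $\|X\|'$ for the norm of the first $k$ columns of $X$. If $Y$ is upper triangular, then $\|XY\|'\le\|X\|'\|Y\|$.

Consider the first $k$ columns of $TU-UT$. The entries below the diagonal vanish. The diagonal entries are $\beta_jq_{j-1}^Tq_j-\beta_{j+1}q_j^Tq_{j+1}$. The entries above the diagonal are those of
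$$TQ^TQ-Q^TQT=Q^T(AQ-QT)-(AQ-QT)^TQ.$$
All are at most $2\eta$ in modulus, so $\|TU-UT\|'=O(k\eta)$. Now,
$$TS-ST=R(TU-UT)R,\qquad AV-VT=(AQ-QT)R-V(TU-UT)R.$$
By telescoping, $\|AVS^l-VS^lT\|'=O(k^2\eta)$ for $l\le k$. Hence, the first $k$ columns $E$ of $\mathbf AW-WT$ satisfy $\|E\|=O(k^3\eta)$. With $X=(w_1,\dots,w_k)$, the matrix $X^TE$ is symmetric, and we may take
$$\hat A=\mathbf A-EX^T-XE^T+X(X^TE)X^T.$$

Finally, $c=W^T(z,0,\dots,0)$ solves $(I+U^T)c=Q^Tz$. Therefore, $c_jq_j$ is the component removed by the $j$th projection in (5). The square of each side of (5) equals $\|z\|^2-\sum_{j\le k}c_j^2$. □

**Lemma 2.2.** Let $\delta\le\kappa^{-20}$ and $N\le\kappa$. Suppose that a polynomial $p$ of degree at most $N$ satisfies $p(0)=1$, and that $|p|\le\kappa^{-2}$ at all real points within $\kappa^{14}\delta$ of the spectrum of $A$. Then (1) and (3) give
$$\|x_{N+1}-x^*\|_A\le(P+1/\kappa)\|x^*\|_A.$$

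**Proof.** Normalize $\|x^*\|_A=1$, and put $\epsilon=\kappa\delta$. Define
$$z_j=A^{1/2}(x_j-x^*),\qquad q_j=\pm A^{1/2}d_j/\|d_j\|_A,\qquad t_j=\pm A^{-1/2}y_j/\|d_j\|_A,$$
with the same sign in $q_j$ and $t_j$. Then $\|t_j-q_j\|\le\epsilon$. By (1), $A^{1/2}d_{j+1}$ is a nonzero multiple of
$$At_j-\frac{t_{j-1}^TAt_j}{t_{j-1}^Tq_{j-1}}q_{j-1}-\frac{t_j^TAt_j}{t_j^Tq_j}q_j.$$
The signs can therefore be chosen so that
$$\beta_{j+1}q_{j+1}=Aq_j-\alpha_jq_j-\beta_j'q_{j-1}-f_j,\qquad\beta_{j+1}\ge0,\qquad\|f_j\|\le9\epsilon, \tag{6}$$
where $\alpha_j=q_j^TAq_j$ and $\beta_j'=q_{j-1}^TAq_j$. Let $k\le N$ be the first index with $\beta_{k+1}<\kappa^{-4}$, or let $k=N$ if there is none. If $\beta_{k+1}=0$, choose any unit vector for $q_{k+1}$.

Put $o_j=q_{j-1}^Tq_j$ and $o_j'=q_{j-2}^Tq_j$. Inner products of (6) with $q_j$, $q_{j-1}$, and $q_{j+1}$ give
$$|\beta_{j+1}o_{j+1}|\le|\beta_j'o_j|+9\epsilon,\qquad|\beta_{j+1}o_{j+1}'|\le|o_j|+9\epsilon,$$
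$$|\beta_{j+1}'-\beta_{j+1}|\le|o_{j+1}|+|o_{j+1}'|+9\epsilon.$$
Suppose that $|\beta_io_i|\le10i\epsilon$ for $2\le i\le j$, where $j\le k$. Then $o_j=O(\kappa^6\delta)$ and $\beta_j'-\beta_j=O(\kappa^{10}\delta)$. Hence, $|(\beta_j'-\beta_j)o_j|\le\epsilon$, and the supposition extends to $j+1$. Since $o_1=0$, induction establishes (4) with $\eta=O(\kappa^{10}\delta)$. Lemma 2.1 applies, with $\|\hat A-\mathbf A\|\le\kappa^{14}\delta$.

We have $Az_1=cq_1$, with $|c|\le1$. Thus, $v=c\hat A^{-1}w_1$ differs from $(z_1,0,\dots,0)$ by $O(\kappa^{15}\delta)$. We claim that $v$ is within $O(\kappa^{-2})$ of the range of $X=(w_1,\dots,w_k)$. If $k=N$, this holds because $v-p(\hat A)v$ lies in that range. Otherwise, with $T_k=X^T\hat AX$,
$$\|v-cXT_k^{-1}e_1\|\le\beta_{k+1}\|\hat A^{-1}\|\,\|T_k^{-1}\|\le4\kappa^{-2}.$$
By (5), the sequence $\hat z_{j+1}=(I-q_jq_j^T)\hat z_j$, with $\hat z_1=z_1$, satisfies $\|\hat z_{N+1}\|=O(\kappa^{-2})$.

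Next, let $\zeta_{j+1}=(I-\omega_jq_jq_j^T)\zeta_j$, with $\zeta_1=z_1$. Put $a_j=q_j^T\zeta_j$ and $\epsilon_j=(1-\omega_j)a_j$. As in Lemma 2.1 of Ref. 2,
$$\zeta_{j+1}-\hat z_{j+1}=(I-q_jq_j^T)(\zeta_j-\hat z_j)+\epsilon_jq_j.$$
The two terms on the right are orthogonal. Consequently,
$$\|\zeta_{N+1}-\hat z_{N+1}\|^2\le\sum\epsilon_j^2\le\frac{P^2}{1-P^2}\sum(a_j^2-\epsilon_j^2)=P^2\,\frac{1-\|\zeta_{N+1}\|^2}{1-P^2}.$$
If $\|\zeta_{N+1}\|\ge P$, the last expression is at most $P^2$. In either case, $\|\zeta_{N+1}\|\le P+O(\kappa^{-2})$.

Finally, with $h_j=A^{-1/2}g_j$ and $c_j=\omega_jq_j^Th_j/q_j^Tt_j$, relations (3) read
$$z_{j+1}=z_j-c_jq_j,\qquad h_{j+1}=h_j-c_jt_j,\qquad h_1=z_1.$$
Each step for $h_j$ differs from the contraction $I-\omega_jq_jq_j^T$ by $O(\epsilon)$. Therefore, $h_j$ and $z_j$ are both within $O(j\epsilon)$ of $\zeta_j$. □

The next lemma produces the exponent (2). It uses standard facts about Green's functions (Ref. 14) and the classical logarithmic substitution for positive harmonic functions.

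**Lemma 2.3.** Let $\lambda_1,\dots,\lambda_r$ be positive numbers whose ratios are at most $e^\Lambda$, where $\Lambda\ge10$. Let
$$E=\bigcup_i[\lambda_ie^{-w},\lambda_ie^w],\qquad D=\log\frac1{2\Lambda w}\ge\Lambda,\qquad\gamma=\gamma\Big(\frac r{\Lambda D}\Big).$$
There is a polynomial $p$ of degree $O(De^{\gamma\Lambda})$, with all its zeros in $E$, such that $p(0)=1$ and $|p|\le1/2$ on $E$.

**Proof.** Scale so that $\min\lambda_i=1$. Let $\mu$ be the equilibrium measure of $E$, and let
$$G(z)=\int\log|z-x|\,d\mu(x)-\log\operatorname{cap}E$$
be the Green's function with pole at infinity. We first show that
$$1/G(0)=O(e^{\gamma\Lambda}). \tag{7}$$

On the strip $0\le\phi\le\pi$, put $u(t,\phi)=\log G(e^{t+i\phi})$. Away from the image of $E$, we have $\Delta u=-|\nabla u|^2$, and the normal derivative of $u$ vanishes on the edges. Also, $u_t\to0$ uniformly as $t\to\pm\infty$. Let $f$ be a Lipschitz function that vanishes near the image of $E$ and equals $1$ for large $|t|$. Integration by parts gives
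$$\iint f^2|\nabla u|^2=2\iint f\,\nabla f\cdot\nabla u,$$
or, equivalently,
$$\iint|f\nabla u-\nabla f|^2=\iint|\nabla f|^2. \tag{8}$$

To choose $f$, put $s=1/\Lambda$ and $a=1-s/\pi$, and define
$$H(\phi)=\cos\big(\gamma[\pi-\max(\phi,s)]/a\big).$$
Let $\chi_j$ be the function $D^{-1}\log(|t+i\phi-\log\lambda_j|/2w)$, truncated to $[0,1]$, and let $\chi=\min_j\chi_j$. Then $\chi=1$ at distance at least $s$ from the points $\log\lambda_j$, and
$$\iint|\nabla\chi|^2\le\sum_j\iint|\nabla\chi_j|^2=\pi r/D.$$
Take $f=\chi H$ for $-1\le t\le\Lambda+1$. On each side, interpolate linearly in $t$ to the value $1$ over a unit interval. These two pieces contribute $O(\gamma^4)$ to the right side of (8).

Put $I_0=\int_0^\pi\cos^2(\gamma\phi)\,d\phi\ge\pi/2$ and $\rho=r/(\Lambda D)$. Equation (2) is equivalent to
$$\int_0^\pi\gamma^2\sin^2(\gamma\phi)\,d\phi+\pi\rho\cos^2(\pi\gamma)=\gamma^2I_0.$$
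Since $H=\cos(\pi\gamma)$ wherever $\chi\ne1$, the right side of (8) is at most $\gamma^2I_0[\Lambda+O(1)]$.

Comparison with a disk containing $E$ gives $G\ge1/2$ on $|z|=e^{\Lambda+1}$. Harnack's inequality gives $G\le3G(0)$ on $|z|=1/e$. Hence, for every $\phi$,
$$u(\Lambda+1,\phi)-u(-1,\phi)\ge J\equiv-\log[6G(0)].$$
We may assume that $J>0$. On the left of (8), retain only the $t$-component on the rectangle $[-1,\Lambda+1]\times[s,\pi]$, where $f=H$. The Cauchy–Schwarz inequality bounds this part below by $aI_0J^2/(\Lambda+2)$. Thus, $J\le\gamma\Lambda+O(1)$, which is (7).

Now, let $q$ be the monic polynomial whose zeros are the $j/N$-quantiles of $\mu$, for $1\le j\le N$, chosen in $E$. The counting function of the zeros differs from the distribution function of $N\mu$ by at most $1$. Therefore,
$$\Big|\log|q(z)|-N\int\log|z-x|\,d\mu(x)\Big|$$
is at most the variation of $x\mapsto\log|z-x|$ on the convex hull of $E$. This is $O(D+\log N)$, both at $z=0$ and at $z=x_0+iw/N^2$ with $x_0\in E$. At the latter point, comparison with an interval of $E$ containing $x_0$ gives $G(z)=O(1/N)$, and we have $|q(x_0)|\le|q(z)|$. It follows that
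$$\log|q(x_0)/q(0)|\le-NG(0)+O(D+\log N).$$
By (7), it suffices to take $N$ to be a large constant multiple of $De^{\gamma\Lambda}$, and $p=q/q(0)$. □

**Corollary 2.1.** Let $50L\le B\le\kappa^{1/10}$, and let $A$ have at most $r$ distinct eigenvalues. Then (1) and (3) reduce the error by the factor $P+1/\kappa$ in $O(LB\kappa^\gamma)$ steps, where $\gamma=\gamma\big(r/[L(B-24L)]\big)$.

**Proof.** Apply Lemma 2.3 with $\Lambda=L$ and $w=\kappa^{23}\delta$. Raise the polynomial to the power $\lceil3L\rceil$, and use Lemma 2.2. □

The exponent cannot be lowered.

**Lemma 2.4.** Let $\delta\le\kappa^{-50}$ and $1\le r\le\kappa$. Put
$$h=L/r,\qquad\gamma=\gamma\big(r/[L(B+L)]\big),\qquad\lambda_i=e^{hi}/\kappa,\quad0\le i<r.$$
Let $\nu_i$ be the arcsine probability measure on $E_i=[(1-\delta)\lambda_i,\lambda_i]$. Let $\nu=\sum c_i\nu_i$, where the $c_i$ are proportional to $e^{-\gamma hi}$ and sum to $1$. If $p(0)=1$ and $\deg p\le\kappa^\gamma/(8L)$, then
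$$\int|p|\,d\nu\ge e^{-1/2}.$$

**Proof.** We may assume that $\gamma L\ge1$, since otherwise $p$ is constant. Consider
$$\Sigma=\sum_{l\ne0}e^{-\gamma hl}\log|1-e^{hl}|=\frac h{4\sinh^2(\gamma h/2)}+\sum_{l\ge1}2\cosh(\gamma hl)\log(1-e^{-hl}).$$
The first term on the right is at least $1/(\gamma^2h)-h/12$. The function
$$-2\cosh(\gamma t)\log(1-e^{-t})=\sum_{j\ge1}2\cosh(\gamma t)e^{-jt}/j$$
is decreasing, and its integral over $(0,\infty)$ is $\sum_{j\ge1}2/(j^2-\gamma^2)$. By the partial fraction expansion of the cotangent and (2),
$$\Sigma\ge\frac{\pi\cot(\pi\gamma)}{\gamma h}-\frac h{12}=B+L-\frac h{12}\ge B+\log4. \tag{9}$$

Define
$$\Phi(z)=\int\log|1-x/z|\,d\nu(x),$$
and let $z\in E_j$. The integral against $\nu_j$ equals $\log(\delta\lambda_j/4z)$, which is at least $-B-\log4$. For $i\ne j$, the integral against $\nu_i$ equals $\log|1-e^{h(i-j)}|+O(\kappa\delta)$. Extend the geometric sequence $c_i$ to all integers, and compare with $c_j\Sigma$. The terms with $i<0$ are negative, so (9) gives
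$$\Phi(z)\ge-\sum_{i\ge r}c_ihi-O(\kappa\delta)\ge-\frac{L+1/\gamma}{\kappa^\gamma-1}-O(\kappa\delta)\ge-4L\kappa^{-\gamma}.$$
Outside the intervals and the origin, $\Phi$ is harmonic, including at infinity. It is continuous on the intervals and tends to $+\infty$ at the origin. By the minimum principle, the bound holds for all $z\ne0$. Summing over the zeros of $p$ gives $\int\log|p|\,d\nu\ge-1/2$, and Jensen's inequality completes the proof. □

## 3. Implementation

By Corollary 2.1, the cost of (1) is governed by the number of distinct eigenvalues. We therefore use the additional registers to hold a matrix $Z=(z_1,\dots,z_k)$ for which $A+ZZ^T$ has, up to small errors, only about $n/k$ distinct eigenvalues.

The existence of such a matrix follows from classical interlacing theory (Ref. 15). The difficulty is to compute it within the same storage and from inexact evaluations. We work downward through the spectrum. At each stage, the current $Z$ makes the next eigenvalue affordable.

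In this section, we assume that
$$\delta\le\kappa^{-50},\qquad m_0<m\le n,\qquad0<\theta\le1,\qquad\max(n,B,1/\theta)\le\kappa^{1/10}, \tag{10}$$
and that $A$ is $\theta$-separated. The absolute constant $m_0$ counts the registers reserved for $b$, one Gaussian vector $u_0$, and working space. Put
$$k=m-m_0,\qquad\rho_+=\frac{2+n/k}{L(B-24L)}. \tag{11}$$

The following formula goes back to Löwner (Ref. 16).

**Lemma 3.1.** Let $\mu_1>\xi_1>\mu_2>\cdots>\mu_t>\xi_t$, and define $a_i>0$ by
$$a_i^2=(\mu_i-\xi_i)\prod_{j\ne i}\frac{\mu_j-\xi_i}{\xi_j-\xi_i}.$$
Then $\operatorname{diag}(\xi_i)+aa^T$ has eigenvalues $\mu_1,\dots,\mu_t$, and $\|a\|^2\le\mu_1-\xi_t$. If a pair $(\mu,\xi)$ with $\xi_t>\mu>\xi$ is appended, its coefficient is at least $(\mu-\xi)^{1/2}$, and each earlier $a_i$ is multiplied by
$$f_i=[(\xi_i-\mu)/(\xi_i-\xi)]^{1/2}\in(0,1).$$

**Proof.** The characteristic polynomial is
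$$\prod_j(\xi_j-z)+\sum_ia_i^2\prod_{j\ne i}(\xi_j-z).$$
It agrees with $\prod_j(\mu_j-z)$ at every $\xi_i$ and in its leading coefficient. Comparing traces gives the bound on $\|a\|$. The other assertions are read from the formula. □

We call $Z$ *admissible at level $\sigma$* if $\|Z\|\le2$ and every eigenvalue of $A+ZZ^T$ is within $\kappa^{21}\delta$ of the union of $[0,2\sigma]$ and a set of at most $1+n/k$ points of $[0,2]$. Such a matrix is also admissible at every higher level.

We also need spectral filters. Put
$$R_\sigma=\sigma(A+\sigma I)^{-1}.$$
For $h=\theta/10$ or $h=\theta/5$, there is a polynomial in $\sigma/(x+\sigma)$, of degree $O(B/\theta^2)$, with the following properties. Its values $F_{\sigma,h}(x)$ lie in $[0,1]$ for $x>0$. They are within $\delta$ of $1$ if $|\log(x/\sigma)|\le h$, and within $\delta$ of $0$ if $|\log(x/\sigma)|\ge2h$. By Hoeffding's inequality, a Bernstein polynomial of the indicator function of a suitable interval centered at $1/2$ will serve.

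**Lemma 3.2.** Let the stored matrix $Z$ be admissible at a level $\sigma\in[1/(2\kappa),1]$. For any stored $v$, we can compute $R_\sigma v$ with error at most $\kappa^7\delta\|v\|$, and $F_{\sigma,h}(A)v$ with error at most $\frac12\kappa^9\delta\|v\|$. This takes $O(1)$ working registers and
$$(nB/\theta)^{O(1)}\kappa^{\gamma(\rho_+)}$$
evaluations.

**Proof.** Put $M=A+\sigma I+ZZ^T$. Its spectrum lies in $[1/\kappa,6]$, and one evaluation gives $Ms$ with error at most $\delta\|s\|$.

Add $\sigma$ to the exceptional points in the definition of admissibility. Retain those that are then at least $4\sigma$, and adjoin the point $4\sigma$. Apply Lemma 2.3 to these points, with $\Lambda=L+1$ and $w=\kappa^{23}\delta$. Then $B-24L\le D\le B$, so $p$ has degree $O(B\kappa^{\gamma(\rho_+)})$.

On $[0,\min E]$, the polynomial $p$ is a product of nonnegative decreasing linear functions, and hence is convex. It follows that $|p|\le15/16$ on $[\sigma/2,4\sigma]\cup E$. This set contains every real point within $\kappa^{21}\delta$ of the spectrum of $M$. A power of $p$, with exponent $O(L)$, therefore satisfies the hypotheses of Lemma 2.2 for $M/6$, with $6\kappa$ in place of $\kappa$.

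With $P=0$, one run of (1) and (3) thus reduces the residual of a system $Mx=v$ by at least one half. Repeat the run on the computed residual, whose error is at most $\delta\|x\|$. After $O(B)$ repetitions, the true residual is $O(\kappa\delta)\|v\|$, and $M^{-1}v$ is known to within $O(\kappa^2\delta)\|v\|$. This accuracy does not depend on how tightly the eigenvalues of $M$ cluster.

Next, use
$$(A+\sigma I)^{-1}=M^{-1}+M^{-1}Z(I-Z^TM^{-1}Z)^{-1}Z^TM^{-1}.$$
The inner matrix is formed one column at a time. Its inverse equals $I+Z^T(A+\sigma I)^{-1}Z$, which has norm $O(\kappa)$. Thus, $k+2$ solves give $R_\sigma v$ with error $O(k\kappa^6\delta)\|v\|$.

Finally, expand the filter, of degree $d=O(\kappa^{3/10})$, in Chebyshev polynomials of $2R_\sigma-I$. The coefficients are at most $2$ in modulus. An error committed in the Chebyshev recurrence is amplified by at most $d$. The total error is therefore $O(d^3\kappa^7\delta)\|v\|$. □

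The algorithm can now be stated. Let $u_0,\dots,u_k$ be initial Gaussian vectors, and put $\tau=\kappa^{15}\delta$. Each register $z_c$ has a list of pairs $(\mu,\xi)$, as in Lemma 3.1. Filtered vectors are recomputed by Lemma 3.2 whenever they are needed.

**Step 1.** Set $\sigma=1$ and $J=k$. Set $z_c=\tau u_c$, with an empty list, for $1\le c\le k$.

**Step 2.** If $\|F_{\sigma,\theta/10}(A)u_0\|<1/(2\kappa)$, go to Step 7.

**Step 3.** Write $\Pi$ for $F_{\sigma,\theta/5}(A)$, and compute the Rayleigh quotient $\xi$ of $\Pi u_0$. If $\xi$ is within $\kappa^{-3}$ of a recorded value, go to Step 7. Otherwise, record $\xi$ together with $\sigma$.

**Step 4.** Form the Gram matrix of $\Pi u_0,\Pi z_1/\tau,\dots,\Pi z_k/\tau$. Let $s$ be the number of its eigenvalues that exceed $1/(2\kappa^2)$. If $J+s>k$, call $\xi$ a *leader*, set $\mu\leftarrow\xi$ and $J\leftarrow0$, and go to Step 7.

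**Step 5.** For $c=J+1,\dots,J+s$ in turn, do the following. Orthogonalize $\Pi z_c/\tau$, by the normal equations, against the vectors $\Pi z_{c'}/a^{(c')}$ with $J<c'<c$. Apply $\Pi$ once more and normalize, obtaining $v$. Append $(\mu,\xi)$ to list $c$, and let $a^{(c)}$ be its coefficient in Lemma 3.1. Set
$$z_c\leftarrow z_c+\sum_i(f_i-1)\Pi_iz_c+a^{(c)}v. \tag{12}$$
Here, $i$ runs over the earlier entries of the list, and $\Pi_i$ is the filter with which entry $i$ was recorded. The right side is completed in working space before $z_c$ is overwritten.

**Step 6.** Set $J\leftarrow J+s$.

**Step 7.** If $\sigma>1/\kappa$, set $\sigma\leftarrow\sigma e^{-\theta/10}$ and go to Step 2.

**Step 8.** Return $x=-\sigma^{-1}\sum_{j=1}^{\lceil5L\rceil}R_\sigma^jb$.

**Remark 3.1.** The terms $\tau u_c$ are too small to spoil admissibility, but large enough to be read back. They supply bases for multiple eigenvalues without a second set of $k$ registers.

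**Lemma 3.3.** With probability $1-O(\kappa^{-1/4})$, and for every permitted sequence of errors, $Z$ is always admissible at the current level, and the returned point satisfies $\|x-x^*\|_A\le\|x^*\|_A/\kappa$.

**Proof.** Let $P_\lambda$ be the spectral projector of an eigenvalue $\lambda$, and let $n_\lambda$ be its rank. We work on the following event. Every $\|u_c\|$ is at most $\kappa^{1/4}$. For every $\lambda$ and every range of at most $n_\lambda$ consecutive indices $c$, the matrix with columns $P_\lambda u_c$ has least singular value at least $1/\kappa$.

The first condition fails with probability at most $n^2\kappa^{-1/2}$. If one of the matrices fails the second, some column is within $n^{1/2}/\kappa$ of the span of the others. This has probability at most $n^{3/2}/\kappa$, and there are at most $n^3$ matrices. By (10), the event has the stated probability.

We argue by induction over the operations of the algorithm, so Lemma 3.2 may be used in each of them. The test in Step 2 leads to Step 3 if some eigenvalue has $|\log(\lambda/\sigma)|\le\theta/10$, and only if some eigenvalue has $|\log(\lambda/\sigma)|\le\theta/5$. By separation, this eigenvalue is unique, and each application of $\Pi$ agrees with $P_\lambda$ to within $\kappa^9\delta$ times the norm of its argument. Hence, the eigenvalues are recorded once each, in decreasing order, with errors $O(\kappa^{11}\delta)$. Any eigenvalue whose treatment is not yet complete is at most $2\sigma$.

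Each list receives at most one entry between consecutive leaders, so the lists interlace as Lemma 3.1 requires. Also, $1/\kappa\le a^{(c)}\le1$. We maintain the representation
$$z_c=\sum_ia_iv_{c,i}+\tau G_cu_c+e_c. \tag{13}$$
Here, the $a_i$ are the current coefficients of list $c$, and $v_{c,i}$ is an exact unit eigenvector for its $i$th entry. The matrix $G_c$ is a function of $A$, of norm at most $1$, equal to the identity on eigenspaces not in the list. The norm of $e_c$ increases by $O(\kappa^{11}\delta)$ at each update, and so is at most $\kappa^{12}\delta$. We also maintain that the vectors $v_{c,i}$ belonging to any one eigenvalue have Gram matrix within $\kappa^{20}\delta$ of the identity.

For a newly recorded $\lambda$, relation (13) shows that the computed $\Pi z_c/\tau$ equals $P_\lambda u_c+O(\kappa^{-3})$. The Gram matrix in Step 4 is therefore in error by $O(n\kappa^{-11/4})$. The nonzero eigenvalues of the exact Gram matrix are at least $\kappa^{-2}$. Thus, $s=\min(n_\lambda,k+1)$, and $s=n_\lambda$ whenever Step 5 is reached.

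In Step 5, let $V$ have as columns the exact eigenvectors already assigned to $\lambda$. By (13), the vectors $\Pi z_{c'}/a^{(c')}$ reproduce these columns to within $O(\kappa^{17}\delta)$. Since $V^TV$ is close to $I$, the orthogonalization is accurate to $O(n\kappa^{18}\delta)$. Let $y$ be the exact image of its result under $P_\lambda$. Then
$$y\in P_\lambda u_c+O(\kappa^{-3})+\operatorname{range}V,\qquad\|V^Ty\|=O(n\kappa^{18}\delta).$$
By the first relation for earlier indices, the range of $V$ is spanned by vectors within $O(\kappa^{-3})$ of the $P_\lambda u_{c'}$. The singular value condition therefore gives $\|y\|\ge1/(2\kappa)$.

Take $y/\|y\|$ as the new exact eigenvector. Its inner products with the columns of $V$ are $O(n\kappa^{19}\delta)$, which preserves the bound on the Gram matrix. The computed $v$ differs from it by $O(\kappa^{11}\delta)$. The map $I+\sum_i(f_i-1)P_{\lambda_i}$ is a contraction, and (12) applies it with error $O(n\kappa^9\delta)$. Thus, (13) is preserved.

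To verify admissibility, replace the vectors belonging to each eigenvalue by their orthonormal polar factor. Let $W$ have the resulting sums $\sum_ia_iv_{c,i}$ as its columns. Then
$$\|W\|\le1,\qquad\|Z-W\|=O(n\kappa^{20}\delta).$$
Let $\tilde A$ be $A$ with each recorded eigenvalue replaced by its recorded value. The subspaces belonging to different lists are orthogonal and invariant under $\tilde A$. By Lemma 3.1, every eigenvalue of $\tilde A+WW^T$ is either a leader or lies in $[0,2\sigma]$.

For each leader after the first, its multiplicity and the multiplicities of the eigenvalues strictly between it and the preceding leader add up to more than $k$. Hence, there are at most $1+n/k$ leaders. Weyl's inequality now gives admissibility.

At Step 8, we have $\|R_\sigma\|\le1/2$ and $A^{-1}=\sigma^{-1}\sum_{j\ge1}R_\sigma^j$. Lemma 3.2 gives $\|x-x^*\|\le\|b\|/\kappa$, and $\|b\|\le\|x^*\|_A$. □

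## 4. Results

**Theorem 4.1.** Let $\delta\le\kappa^{-50}$, $m_0<m\le n$, and $0<\theta\le1$. There is an $m$-vector method that succeeds on every quadratic with a $\theta$-separated Hessian, using at most
$$(nB/\theta)^{O(1)}\kappa^{\gamma(\rho_+)}$$
evaluations, with $\rho_+$ given by (11). It stores $O(n+m^2)$ scalars.

**Proof.** If one of $n$, $B$, $1/\theta$ exceeds $\kappa^{1/10}$, use $O(\kappa L)$ gradient steps of unit length. Otherwise, (10) holds and Lemma 3.3 applies. The algorithm calls on Lemma 3.2 at most $O(L/\theta+n^3)$ times. Its subroutines are nested to a fixed depth, so $m_0$ is an absolute constant. The scalars consist of the recorded values, the lists, and a fixed number of matrices of order at most $k+1$. Filter coefficients are computed as they are needed. □

The separation hypothesis can be removed by one operation outside the model of Section 1. We use Minami's estimate in the following form (Ref. 17). Let $H$ be a fixed symmetric matrix of order $n$, and let $\mathcal D$ be diagonal, with independent entries having densities at most $1$. Then the probability that $H-\mathcal D$ has at least two eigenvalues, counted with multiplicity, in a given interval $I$ is $O(n^2|I|^2)$.

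**Corollary 4.1.** Let $\delta\le(2\kappa)^{-50}$ and $m_0<m\le n$. If a random diagonal scaling of the variables is allowed, the bound of Theorem 4.1 holds for every $A$ with eigenvalues in $[1/\kappa,1]$, with $2\kappa$ in place of $\kappa$ and $1/\theta=O(n^2L)$.

**Proof.** Let the diagonal entries of $\mathcal D$ be uniform on $[1,2]$, and change variables so that the Hessian becomes $A'=\mathcal D^{-1/2}A\mathcal D^{-1/2}$. Its spectrum lies in $[1/(2\kappa),1]$. The error bound for evaluations and the energy norm are preserved.

If $A'$ has two eigenvalues in $[\lambda,\lambda e^{2\theta}]$, with $\theta$ small, then $\|(A/\lambda-\mathcal D)x\|\le6\theta\|x\|$ on a two-dimensional subspace. By Minami's estimate, this has probability $O(n^2\theta^2)$. A union bound over $O(L/\theta)$ values of $\lambda$ shows that $A'$ is $\theta$-separated, except with probability $O(n^2L\theta)$. Choose $\theta$ to make this at most $1/4$. The method of Theorem 4.1 itself fails with probability $O(\kappa^{-1/4})$. □

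For the lower bound, we show that a method with $m$ vectors cannot distinguish an eigenvalue of multiplicity $m+2$ from a short interval of continuous spectrum.

**Theorem 4.2.** Let $\delta\le\kappa^{-50}$ and $m+2\le n\le\kappa$. Put
$$r=\lfloor n/(m+2)\rfloor,\qquad\rho_-=r/[L(B+L)].$$
There is a quadratic in $n$ variables, whose Hessian is $(L/r)$-separated and has $r$ distinct eigenvalues, on which every successful $m$-vector method needs more than
$$\kappa^{\gamma(\rho_-)}/(8L)-1$$
evaluations in the worst case.

**Proof.** Use the notation of Lemma 2.4. Write $\mathbb R^n=\bigoplus_i\mathbb R^{n_i}$, with every $n_i\ge m+2$. Let $A$ equal $\lambda_iI$ on the $i$th summand, and choose the components of $b$ with $\|b_i\|^2=\lambda_ic_i$. Then $\|x^*\|_A=1$.

Alongside the actual run, consider a run with exact evaluations in the Hilbert space
$$\bigoplus_iL^2(\nu_i;\mathbb R^{n_i}),$$
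for the operator $\hat A$ of multiplication by the variable $t$. Its initial registers are the actual initial registers, regarded as constant functions on each summand.

For each $i$, we maintain a linear isometry $J_i$ into $\mathbb R^{n_i}$. It is defined on the span of the $i$th components of $b$ and of the simulated registers, and it maps these to the corresponding actual components. Inner products in the two runs then agree, so the method takes the same decisions in both. Linear combinations preserve the correspondence.

Suppose that the method requests an evaluation at $s$, whose simulated counterpart is $\hat s$. Adjoining $(\hat A\hat s)_i$ gives a span of dimension at most $m+2$, so $J_i$ extends to it isometrically. Return the vector $y$ with components $J_i(\hat A\hat s)_i$. Then
$$\|y-As\|^2=\sum_i\|(t-\lambda_i)\hat s_i\|^2\le\delta^2\|s\|^2,$$
so this answer is permitted. After the register is overwritten, restrict $J_i$ to the new span.

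After $N$ evaluations, the simulated output has the form
$$\hat x=q(\hat A)b+\sum_{l=1}^{m-1}q_l(\hat A)u_l,$$
where the $u_l$ are the initial Gaussian vectors and the polynomials have degree at most $N$. Let $a_i$ be the squared distance of $b_i/\|b_i\|$ from the span of the $i$th components of the $u_l$. Using the isometries and projecting off that span, we obtain
$$\|x-x^*\|_A^2\ge\sum_ic_ia_i\int(1+\lambda_iq)^2\,d\nu_i. \tag{14}$$

Put $p(t)=1+tq(t)$. On $E_i$, we have $|1+\lambda_iq|\ge|p|-\delta$. If $N+1\le\kappa^{\gamma(\rho_-)}/(8L)$, then Lemma 2.4, the Cauchy–Schwarz inequality, and (14) give
$$1/2\le\|x-x^*\|_A\Big(\sum_ic_i/a_i\Big)^{1/2}.$$
For $m=1$, we have $a_i=1$. For $m>1$, the variable $a_i$ has the beta distribution with parameters $(n_i-m+1)/2$ and $(m-1)/2$. In either case,
$$\mathbb E(1/a_i)=(n_i-2)/(n_i-m-1)\le m.$$
With probability at least $3/4$, therefore, $\sum_ic_i/a_i\le4m$. The error is then at least $1/(4\sqrt m)$, which exceeds $1/\kappa$. □

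The two bounds meet.

**Theorem 4.3.** Let $n\le\kappa$ and $\theta\le1/n$. Let $N$ be the least number of evaluations with which one $m$-vector method succeeds on all quadratics with $\theta$-separated Hessians. As $m$, $n/m$, and $B/L$ tend to infinity,
$$\log(N+1)=[1+o(1)]\,\gamma\Big(\frac n{mLB}\Big)L+O\big(\log(nB/\theta)\big). \tag{15}$$
In particular, if $nB/\theta=\kappa^{o(1)}$, then $N=\kappa^{\gamma(n/(mLB))+o(1)}$.

**Proof.** The Hessian in Theorem 4.2 is $\theta$-separated, since $L/r\ge1/n$. Both $\rho_+$ and $\rho_-$ equal $[1+o(1)]n/(mLB)$. By (2), the ratio $\rho/\gamma^2=\tan(\pi\gamma)/(\pi\gamma)$ increases with $\rho$. Hence,
$$\gamma(\rho)\le\gamma(c\rho)\le c^{1/2}\gamma(\rho),\qquad c\ge1.$$
The result follows from Theorems 4.1 and 4.2. □

Table 1 gives some values of the exponent. Every value $\rho>0$ occurs within the hypotheses of the theorem. For example, take $B=L^2$, $m\sim L$, $n\sim\rho L^4$, and $\theta=1/n$.

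Table 1. Optimal exponent $\gamma$ against $\rho=n/(mLB)$.

| $\gamma$ | 0.10 | 0.20 | 0.25 | 0.30 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|
| $\rho$ | 0.0103 | 0.0463 | 0.0796 | 0.131 | 0.392 | 0.904 |

As $\rho\to0$, we have $\gamma\sim\rho^{1/2}$, and the leading term in (15) becomes $(nL/mB)^{1/2}$.

For a fixed $m\ge6$, Corollary 2.1 and Theorem 4.2 determine the order of the exponent without any separation hypothesis. For example, if $\kappa=e^n$ and $\delta=\kappa^{-50}$, the optimal number of evaluations is $\exp[\Theta(\sqrt n)]$, with constants depending on $m$. The recurrence (1) attains this order.

## 5. Conclusions

With exact gradients, the three-term recurrence makes it unnecessary to store old directions. With inexact gradients, stored vectors have a definite value: $m$ of them divide the effective number of eigenvalues by about $m$, and no $m$-vector method makes asymptotically better use of them. Inexact line searches play a smaller part. By Lemma 2.2, they change the reduction achieved in a run of (1) from $1/\kappa$ to $P+1/\kappa$, and leave the bound on its length unchanged.

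The results have three limitations. First, the lower bound concerns worst-case errors in the model of Section 1. It is not asserted for a particular rounding rule, or for methods that manipulate coordinates, including the scaled method of Corollary 4.1. Second, within that model, we have attained the exact exponent for large $m$ only when the distinct eigenvalues are separated. Third, the polynomial factor in Theorem 4.1 is large, so the algorithm establishes the exponent but is not proposed as a practical code.

## References

1. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
2. NAZARETH, L., *A Conjugate Direction Algorithm Without Line Searches*, Journal of Optimization Theory and Applications, Vol. 23, No. 3, 1977.
3. NAZARETH, L., and NOCEDAL, J., *Conjugate Direction Methods with Variable Storage*, Mathematical Programming, Vol. 23, pp. 326–340, 1982.
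4. BUCKLEY, A., and LENIR, A., *QN-Like Variable Storage Conjugate Gradients*, Mathematical Programming, Vol. 27, pp. 155–175, 1983.
5. GREENBAUM, A., *Behavior of Slightly Perturbed Lanczos and Conjugate-Gradient Recurrences*, Linear Algebra and Its Applications, Vol. 113, pp. 7–63, 1989.
6. CHEN, T., *A Simple Stability Analysis of the Lanczos Algorithm in Finite Precision Arithmetic*, arXiv:2608.21268, 2026.
7. PAIGE, C. C., *An Augmented Stability Result for the Lanczos Hermitian Matrix Tridiagonalization Process*, SIAM Journal on Matrix Analysis and Applications, Vol. 31, pp. 2347–2359, 2010.
8. MUSCO, C., MUSCO, C., and SIDFORD, A., *Stability of the Lanczos Method for Matrix Function Approximation*, arXiv:1708.07788, 2017.
9. SINHA, M., *Finite-Precision Symmetric Krylov Methods: Exact Rounding Examples, Block Paige Identities, and a Variable-Block Lanczos Model*, arXiv:2609.08066, 2026.
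10. PENG, R., and VEMPALA, S., *Solving Sparse Linear Systems Faster than Matrix Multiplication*, Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2021.
11. DEREZIŃSKI, M., EPPERLY, E. N., and MEYER, R. A., *The Matrix-Vector Complexity of $Ax=b$*, arXiv:2602.04842, 2026.
12. MENART, M., NIKOLOV, A., and SHAMIR, O., *Stronger Memory-Query Tradeoffs for Convex Optimization: The Limitations of Subquadratic Memory*, arXiv:2607.24827, 2026.
13. KWAPIEŃ, S., and MYCIELSKI, J., *On the Kaczmarz Algorithm of Approximation in Infinite-Dimensional Spaces*, Studia Mathematica, Vol. 148, pp. 75–86, 2001.
14. RANSFORD, T., *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, England, 1995.
15. THOMPSON, R. C., *The Behavior of Eigenvalues and Singular Values under Perturbations of Restricted Rank*, Linear Algebra and Its Applications, Vol. 13, pp. 69–78, 1976.
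16. LÖWNER, K., *Über monotone Matrixfunktionen*, Mathematische Zeitschrift, Vol. 38, pp. 177–216, 1934.
17. COMBES, J. M., GERMINET, F., and KLEIN, A., *Generalized Eigenvalue-Counting Estimates for the Anderson Model*, Journal of Statistical Physics, Vol. 135, pp. 201–216, 2009.
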